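\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{cleveref}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Doubling the Hong--Kung Exponent: Matrix Multiplication over Finite Semirings in the Low-Memory MPC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Doubling the Hong--Kung Exponent}
\institute{}
\maketitle

\begin{abstract}
In classical parallel matrix multiplication, a processor with $S$ words of memory handles about $S^{3/2}$ products per round. This is optimal when entries travel as indivisible items. We show that, for sufficiently large matrices, coded messages raise this number to $S^{2-\varepsilon}$ over \emph{every} semiring whose elements fit in a word. We work in the MPC model with linear total memory and free local computation. The algorithms are randomized, and $\Ot$ hides a polynomial in the word length. For every $\varepsilon>0$ there is a $\gamma>0$ for which the following hold.
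\begin{enumerate}
\item Two $n\times n$ matrices can be multiplied in $\Ot(n/S^{1-\varepsilon})$ rounds if $S\le n^{\gamma}$. The classical bound is $n/\sqrt S$. Likewise, the I/O cost falls from $n^3/\sqrt S$ to $\Ot(n^3/S^{1-\varepsilon})$.
\item The algorithm also allows a separate weight on every product. For this problem over a prime field with more than $n$ elements, algebraic algorithms need $\Omega(n/S)$ rounds, so the exponent of $S$ is optimal among them.
\item Matrices of size $n\times d$ and $d\times n$, where $d\le n^\gamma$, can be multiplied in $\Ot(d^{\varepsilon})$ rounds with $\Theta(d)$ memory per processor.
\item If the supports are known in advance, a $d$-sparse part of the product of two $d$-sparse matrices can be computed in $\Ot(d/S^{1/2-\varepsilon})$ rounds for $S\le d^{\gamma/2}$. For $S=d$, it can be computed in $\Ot(d^{2/3-\delta})$ rounds, where $\delta>0$ is an absolute constant.
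\end{enumerate}
\end{abstract}

\section{Introduction}
Suppose that two matrices $A$ and $B$ over a semiring are spread over many small processors, which must compute $C=A\times B$. We call each product $a_{ik}b_{kj}$ a \emph{term}. The classical algorithm repeatedly gives a processor of memory $S$ two $\sqrt S\times\sqrt S$ blocks, from which it computes $S^{3/2}$ terms. Hong and Kung \cite{HK81} proved that no schedule of the terms does better, which gives their $\Omega(n^3/\sqrt S)$ bound on data movement. Irony, Toledo and Tiskin \cite{ITT04} extended this to parallel machines. Joshi, Deshmukh, Chhabra and Gupta \cite{JDCG25} worked out the resulting round bounds for rectangular matrices in the MPC model, and one version of their paper gives matching lower bounds for semirings. All these lower bounds assume that a term is computed by a processor that holds both of its factors.

Special algebraic structure gives ways around this assumption. Over rings one can run fast matrix multiplication with little memory \cite{MT99}, and the $(\min,+)$ product now has a truly subcubic algorithm \cite{AV26}. In these cases the savings can exceed ours, but the methods do not apply to a general semiring. In this paper we ask how many terms a processor can handle per round when nothing is assumed about the multiplication. For large matrices we obtain $S^{2-\varepsilon}$, and we show that algebraic algorithms of this generality cannot exceed $O(S^2)$. We describe the model in \cref{subsec:model} and the problems in \cref{subsec:setup}.

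\subsection{MPC Model}\label{subsec:model}
The \emph{massively parallel computation} model \cite{KSV10} has $P$ processors, each with $\Theta(S)$ words of memory. In a round, every processor computes locally and then sends and receives $O(S)$ words. We assume that $PS$ is at least the size of the input and the output. The total memory is \emph{linear} if $PS$ is within a constant factor of that size. A word has $w\ge\log_2(PS)$ bits. The notation $\Ot$ hides a factor $w^{O(1)}$, whose exponent may depend on $\varepsilon$. For the usual choice $w=O(\log n)$ this factor is polylogarithmic. Randomized algorithms succeed with probability at least $1-2^{-w}$.

We describe algorithms as sequences of \emph{steps} on a shared array of $O(PS)$ words. In a step, each processor reads $O(S)$ cells, computes, and writes or adds to $O(S)$ cells. Several processors may read or add to the same cell. A step is implemented by sorting the requests and taking prefix sums, which needs $O(\log_S(PS))=\Ot(1)$ rounds \cite{GSZ11}.

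\subsection{Setup}\label{subsec:setup}
A product has \emph{shape} $(n_1,n_2,n_3)$ if $A$ is $n_1\times n_2$ and $B$ is $n_2\times n_3$. Let $(R,+)$ be a commutative monoid in which each element is encoded by one word. A \emph{generalized product} asks for
\[
c_{ij}=\sum_{k} f_{ijk}(a_{ik},b_{kj}),
\]
where each $f_{ijk}$ is an arbitrary known function from pairs of words to $R$. Multiplication over a semiring is the case $f_{ijk}(a,b)=ab$. Every processor has subroutines for $f_{ijk}$, for addition and for membership in $R$.

In the \emph{$d$-sparse} case, $A$ and $B$ are $n\times n$ matrices over such a semiring, with at most $d$ nonzero entries per row and column. At most $d$ entries per row and column of $C$ are requested. As in \cite{GHKSS22}, the supports and the requested positions are known in advance. The programs of the processors may depend on them and are not charged to memory.

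\subsection{Our Results}
Our main result, \cref{thm:main}, covers all shapes whose sides are at least $\sqrt S$. Its consequences are listed below. The first three paragraphs concern all generalized products, and $\gamma>0$ is a constant that depends on $\varepsilon$.

\paragraph{$(n,n,n)$:} With $S\le n^\gamma$ and linear total memory we need $\Ot(n/S^{1-\varepsilon})$ rounds, against the classical $n/\sqrt S$. \Cref{thm:lower} gives a lower bound of $\Omega(n/S)$ rounds for weighted products over large prime fields. It applies to algebraic algorithms, which may evaluate arbitrary polynomials in every round. Our algorithm for weighted products is of this kind. We do not claim a lower bound for a particular semiring or for unrestricted algorithms.

\paragraph{$(n,d,n)$:} With $d\le n^\gamma$, memory $\Theta(d)$ and linear total memory we need $\Ot(d^\varepsilon)$ rounds, against the classical $\sqrt d$. With $n$ processors of memory $\Theta(n)$, the bound $O(d/\sqrt n)$ of \cite{JDCG25} becomes $\Ot((d/\sqrt n)^\varepsilon)$ for $\sqrt n\le d\le n^{(1+\gamma)/2}$. For all $\sqrt n\le d\le n$ it becomes $\Ot((d/\sqrt n)^{1-\delta})$, where $\delta>0$ is an absolute constant.

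\paragraph{$(d,n,d)$:} In the two settings of \cite{JDCG25}, the bounds $O(\sqrt d+\log_d n)$ and $O(d/\sqrt n)$ become $\Ot(d^{(1-\delta)/2})$ and, for $d\ge\sqrt n$, $\Ot((d/\sqrt n)^{1-\delta})$.

\paragraph{$d$-sparse case:} With known supports and $n$ processors of memory $\Theta(d)$, we improve the $O(d^{0.9})$ rounds of \cite{JDCG25} to $\Ot(d^{2/3-\delta})$. With memory $S\le d^{\gamma/2}$ and linear total memory we obtain $\Ot(d/S^{1/2-\varepsilon})$. The related low-bandwidth model has no memory limit. For it, Gupta, Suomela and Vahidi \cite{GSV26} recently gave an $O(d^{3/2})$-round algorithm, improving on \cite{GHKSS22,GKSSV25}.

\medskip
These results concern communication only. The local work is polynomial when $w=O(\log n)$, but it exceeds that of the classical algorithm. The constants are also very small: our proof gives $\gamma=2^{-O(1/\varepsilon^2)}$.

\subsection{High-level Idea of Our Technique}
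We first replace the addition of $R$ by a short sequence of counting queries. Each query is a matrix product in which a term is a low-degree polynomial in the bits of its two factors.

Next, we lay out many such products on a common set of strings. Cutting a string at one position produces a row index (the prefix), a middle index (the letter at the cut) and a column index (the suffix). Different cuts belong to different products. We add up entries of $A$ along prefixes and entries of $B$ along suffixes, so that every entry becomes an alternating sum of these \emph{forms}.

Suppose that a processor is told the string but not the cut. Then it needs one form of full length and many truncated forms. If it is told the cut but not the letter there, it needs many forms of full length and one truncated form. We use many strings at once and choose at random which situation occurs in which string. Each fixed form is then cheap to store for almost all of the processors that work on a term. A monomial of low degree involves few forms, so one of these processors can evaluate it. No processor has to learn either factor.

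Several ingredients have well-known origins. Packing independent products into common sums goes back to Pan \cite{Pan78} and Sch\"onhage \cite{Sch81}. Assigning the coordinates different roles in different products resembles the puzzles of Cohn et al.\ \cite{CKSU05}. Such sums, followed by structured corrections, also drive the recent sequential algorithms of \cite{AV26,BG26}. Giving each monomial to a player who sees all of it is due to Babai et al.\ \cite{BGKL03}, and we implement this by share conversion \cite{CDI05} and interpolation \cite{BGW88}. The new part is the combination of layout and processor assignment in \cref{lem:tile}, which handles nearly $K^2$ nonlinear terms with $O(K)$ stored entries.

\section{Rectangular Matrix Multiplication}
We begin with the reduction to counting. We then give the algorithm for the resulting polynomial products, apply it to the individual shapes, and prove the lower bound.

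\subsection{From Addition to Counting}
Let $x_1,\dots,x_n\in R$ be hidden \emph{items}, where $n\le 2^w$. A \emph{counting query} names a predicate $\varphi$ and returns the number of indices $k$ for which $\varphi(k,x_k)$ holds. If the addition is $\min$, binary search finds the sum with $O(w)$ queries. The next lemma handles every monoid. Its proof borrows the inference argument of Kane et al.\ \cite{KLMZ17} and the exchange argument of Eisenbrand and Shmonin \cite{ES06}.

\begin{lemma}\label{lem:count}
There is a randomized procedure that finds $\sum_k x_k$ with probability at least $1-2^{-3w}$. It has $w^{O(1)}$ bits of state and makes $w^{O(1)}$ counting queries, each determined by the current state.
\end{lemma}
\begin{proof}
Write $y\mid c$ if $c=y+c_0$ for some $c_0\in R$. Put $\nu=8w$. A tuple $Z=(z_1,\dots,z_\nu)$ \emph{spans} $x$ if
\[
x+\sum_{e\in I_x}z_e=\sum_{e\in J_x}z_e\qquad\text{for some }I_x,J_x\subseteq[\nu].
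\]
We always take the first such pair of sets. We need three facts.

\smallskip\noindent\emph{(a) If $z_1,\dots,z_\nu,x$ are independent and identically distributed, then $Z$ spans $x$ with probability at least $7/8$.}
Among any $w+1$ items, two different subsets have the same sum. An item that lies in exactly one of the two subsets is spanned by the other items. Hence at most $w$ of the $\nu+1$ samples are not spanned by the others. The claim follows by symmetry.

\smallskip\noindent\emph{(b) In a list with sum $y$, fewer than $(2w+1)\rho$ items $x$ satisfy $\rho x\nmid y$.}
Otherwise, consider all multisets that use only the values of these items and have the same size and sum as these items. Take the one whose multiplicity vector is lexicographically largest. Suppose that it has at least $2w+2$ different values. Then two different $(w+1)$-sets of them have the same sum, and one of the two possible exchanges increases the vector. So it has at most $2w+1$ values, and one value $x$ occurs at least $\rho$ times. Thus $\rho x\mid y$, a contradiction.

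\smallskip\noindent\emph{(c) Let $c$ and $Z$ be known, with $\rho\sum_e z_e\mid c$. A set of at most $\rho$ items, given by a predicate and spanned by $Z$, can be added to $c$ with $2\nu$ queries.}
Write $c=c_0+\rho\sum_e z_e$. For each $e$, count the number $i_e$ of items with $e\in I_x$ and the number $j_e$ with $e\in J_x$. Since $i_e\le\rho$, the new sum is $c_0+\sum_e(\rho-i_e+j_e)z_e$.

\smallskip
The procedure removes items and maintains their sum $c$. Its state is its whole transcript, and every set below is given by a predicate determined by that transcript. With $O(w)$ queries we can read an item, or find the index of a given rank in such a set.

We say that we are \emph{at level $\rho$} if any such set of $N$ remaining items can be removed with $(1+N/\rho)w^{O(1)}$ queries. We start at level $1$, since items can be read individually. By (c), to be at level $\rho$ it suffices to have a list of $O(w)$ tuples that together span all remaining items, each satisfying $\rho\sum_e z_e\mid c$. These divisibility conditions persist when $c$ grows.

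To pass from $\rho$ to $2\rho$, start a new list. Let $X$ be the set of remaining items that it does not span, and let $\beta=32\nu(2w+1)\rho$. If $|X|\le16\nu^2\beta$, remove $X$ and finish the level. Otherwise perform the following trial. Cut $X$ in index order into blocks of size between $\beta$ and $2\beta$. Draw $\nu$ independent uniform items of $X$, read their values $Z$, and remove their blocks. Append $Z$ to the new list if $2\rho\sum_e z_e\mid c$. Each trial, and the final removal, costs $w^{O(1)}$ queries at level $\rho$.

Two samples share a block with probability at most $1/16$. By (b), some $2\rho z_e$ fails to divide the sum of its block with probability at most $1/16$. If neither event occurs, $Z$ is appended. By (a) and Markov's inequality, $Z$ spans less than half of $X$ with probability at most $1/4$. So a trial halves $|X|$ with probability at least $1/2$, and $O(w)$ trials finish the level with probability at least $1-2^{-4w}$. After at most $w$ doublings we have $\rho\ge n$, and we remove all items.\qed
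\end{proof}

\subsection{Computing Nearly $K^2$ Terms from $O(K)$ Entries}
Let $\F=\F_p$, where $p$ is a prime with $O(w)$ bits. We assume that $p$ exceeds the number $\kappa=O(w^2)$ of interpolation points used below. A \emph{polynomial product} of degree $D\le2w$ and entry length $\ell$ has entries $a_{ik},b_{kj}\in\F^\ell$ and labels $\lambda_{ij}$ of $\ell$ words. It asks us to add
\[
\sum_k F_{ijk}(a_{ik},b_{kj};\lambda_{ij})\in\F^\ell
\]
to the output cells of $(i,j)$. For every fixed label, each coordinate of $F_{ijk}$ is a polynomial of total degree at most $D$ in the two entries. Entries and labels need not be stored explicitly, provided that each can be produced from $O(\ell)$ stored words.

Fix an integer constant $h\ge2$. For a positive integer $t$, put
\[
q=2^{h+1},\quad L=q^{h-1},\quad m=ht,\quad K=q^m,\quad u=L^t=q^{m-t}=K^{1-1/h}.
\]
We call a subset $\pi\subseteq[m]$ a \emph{pattern}. It is \emph{light} for a $t$-element set $Q\subseteq[m]$ if
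\[
h|\pi\cap Q|-|\pi|\le t/(h+1),
\]
and \emph{heavy} otherwise.

\begin{lemma}\label{lem:sets}
Suppose that $t\ge h^2(h+1)^2\ln(8D)$, and let $\kappa=D(m+1)$. There are $t$-element sets $Q_1,\dots,Q_\kappa\subseteq[m]$ such that every pattern is heavy for at most $m$ of them.
\end{lemma}
\begin{proof}
Choose the sets independently and uniformly. The mean of $|\pi\cap Q|$ is $|\pi|/h$. By Hoeffding's inequality for sampling without replacement, $\pi$ is heavy for $Q$ with probability at most $\exp(-2t/(h(h+1))^2)\le1/(8D)$. It is therefore heavy for $m+1$ of the sets with probability at most
\[
\binom{\kappa}{m+1}(8D)^{-(m+1)}\le(e/8)^{m+1}<2^{-(m+1)}.
\]
A union bound over the $2^m$ patterns finishes the proof.\qed
\end{proof}

The sets have a description of $w^{O(1)}$ bits. One processor can sample them, check them and broadcast them.

\begin{lemma}\label{lem:tile}
Let $t$ be as in \cref{lem:sets}, and suppose that $K\ell\le S$. There are integers $M$ and $G\le K^{L+h}$, and a shape $(N_1,K,N_3)$ with $N_1KN_3=K^L$, such that the following hold.
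\begin{enumerate}[(i)]
\item Any $M$ polynomial products of this shape can be computed by $G$ processors in $O(\kappa)$ steps, using $O(GS)$ words of work space.
\item Their total number of terms satisfies $MK^L\ge Gu^2/(Lm)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The layout.} Let $W$ be the most frequent coordinate sum of a vector in $[L]^m$. Let $\cR$ be the set of vectors with this sum, and put $M=|\cR|$. Then $M\ge L^m/(Lm)$. No two different vectors of $\cR$ are comparable coordinatewise. We index the $M$ products by $r\in\cR$.

A \emph{point} is a tuple $\omega=(\omega^1,\dots,\omega^m)$ of strings $\omega^e\in[q]^L$. Given $r\in\cR$, cut the $e$-th string at position $r_e$ and concatenate the pieces as follows:
\[
i=\omega^1_{<r_1}\cdots\omega^m_{<r_m},\qquad
k=\omega^1_{r_1}\cdots\omega^m_{r_m},\qquad
j=\omega^1_{>r_1}\cdots\omega^m_{>r_m}.
\]
For each $r$, this is a bijection from the points to the terms of a product of shape $(N_1,K,N_3)=(q^{W-m},q^m,q^{Lm-W})$. We may thus name the terms by pairs $(r,\omega)$. Write $A_r(\omega)$ and $B_r(\omega)$ for the two factors of such a term. The first depends only on the prefixes $\omega^e_{\le r_e}$, and the second only on the suffixes $\omega^e_{\ge r_e}$.

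\smallskip\noindent\emph{The forms.} Let $x=(x^1,\dots,x^m)$ be a tuple of strings, each of length at most $L$. Reading them as prefixes, define
\[
U(x)=\sum_{r'\in\cR:\ r'_e\le|x^e|\text{ for all }e}A_{r'}(x).
\]
Reading them as suffixes, define $V(x)$ as the sum of $B_{r'}(x)$ over all $r'\in\cR$ with $L-r'_e+1\le|x^e|$ for all $e$.

For a term $(r,\omega)$ and a pattern $\pi$, let $U_\pi(r,\omega)$ be the form $U(x)$ with $x^e=\omega^e_{<r_e}$ for $e\in\pi$ and $x^e=\omega^e$ for $e\notin\pi$. Define $V_\pi(r,\omega)$ in the same way, using $\omega^e_{>r_e}$. Then
\begin{equation}\label{eq:decode}
A_r(\omega)=\sum_{\pi}(-1)^{|\pi|}U_\pi(r,\omega),\qquad
B_r(\omega)=\sum_{\pi}(-1)^{|\pi|}V_\pi(r,\omega).
\end{equation}
Indeed, the coefficient of $A_{r'}(\omega)$ in the first sum is $\prod_e(1-[r'_e<r_e])$. It vanishes unless $r'\ge r$ coordinatewise, which forces $r'=r$. In the second sum the corresponding condition is $r'\le r$.

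\smallskip\noindent\emph{The tasks.} Fix a $t$-element set $Q\subseteq[m]$. A \emph{$Q$-task} specifies
\begin{itemize}
\item for each $e\in Q$, the string $\omega^e$, but not the cut $r_e$;
\item for each $e\notin Q$, the cut $r_e$ and all letters of $\omega^e$ except $\omega^e_{r_e}$.
\end{itemize}
Every term is consistent with exactly one $Q$-task. The number of $Q$-tasks is
\[
G=(q^L)^t(Lq^{L-1})^{m-t}=K^LL^m/u^2.
\]
This proves (ii). Also $K^L\le G\le K^{L+h}$, since $L^m=u^h=K^{h-1}$.

Within a task, the cuts $(r_e)_{e\in Q}$ determine $r$, $i$ and $j$. So a task involves at most $L^t=u\le K$ output entries and as many labels.

Next, fix a pattern $\pi$ and count the forms $U_\pi(r,\omega)$ over all terms of a task. For $e\in\pi\cap Q$, the string $x^e$ depends on an unspecified cut and has $L$ possibilities. For $e\notin\pi\cup Q$, it depends on an unspecified letter and has $q$ possibilities. In the other two cases the task determines it. The number of forms is thus at most
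\[
L^{|\pi\cap Q|}\,q^{m-t-|\pi\setminus Q|}=u\,q^{h|\pi\cap Q|-|\pi|}.
\]
If $\pi$ is light for $Q$, this is at most $2^tu$. Over all light patterns there are at most $2^{m+t}u=q^tu=K$ forms. The same count holds for $V$. Hence one processor can read the labels of a task and all its forms with light patterns.

\smallskip\noindent\emph{Computing the terms.} Take the sets of \cref{lem:sets}, and regard $1,\dots,\kappa$ as distinct nonzero elements of $\F$. For each pattern let
\[
\psi_\pi(y)=\prod_{v:\ \pi\text{ is heavy for }Q_v}(1-y/v).
\]
This polynomial has degree at most $m$, and $\psi_\pi(0)=1$. For a term $(r,\omega)$ put
\[
\hat A(y)=\sum_\pi(-1)^{|\pi|}\psi_\pi(y)U_\pi(r,\omega),\qquad
\hat B(y)=\sum_\pi(-1)^{|\pi|}\psi_\pi(y)V_\pi(r,\omega).
\]
By \eqref{eq:decode}, $\hat A(0)$ and $\hat B(0)$ are the two factors of the term. The values $\hat A(v)$ and $\hat B(v)$ involve only patterns that are light for $Q_v$.

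Let $F$ be the polynomial map of this term, with its label fixed. Then $F(\hat A(y),\hat B(y))$ has degree at most $Dm<\kappa$ in $y$. By Lagrange interpolation,
\begin{equation}\label{eq:interp}
F(A_r(\omega),B_r(\omega))=\sum_{v=1}^{\kappa}\mu_vF(\hat A(v),\hat B(v)),
\end{equation}
where the coefficients $\mu_v$ do not depend on the term.

We use one step for each $v\in[\kappa]$. In it, each of the $G$ processors takes one $Q_v$-task and reads its labels and its forms with light patterns. It goes through the terms of the task, evaluates $\mu_vF(\hat A(v),\hat B(v))$ for each, and sums these values separately for each output entry. It then adds the at most $K$ sums to the output. By \eqref{eq:interp}, after $\kappa$ steps every term has been added exactly once.

\smallskip\noindent\emph{Computing the forms.} There are at most $(2q^L)^m\le2^mG$ tuples $x$. We keep a table with one cell per tuple and give each processor at most $2^m\le K$ cells. Initially, the cell of $x$ holds $A_r(x)$ if the length vector of $x$ is some $r\in\cR$, and zero otherwise. For $e=1,\dots,m$, we replace each cell by the sum of the at most $L+1$ cells obtained by replacing $x^e$ with one of its prefixes, including $x^e$ itself. As $L$ is a constant, each pass is one step. After $m$ passes the table holds $U$. The table for $V$ is computed symmetrically, and both fit in $O(GK\ell)=O(GS)$ words.\qed
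\end{proof}

We call the $M$ products of \cref{lem:tile} a \emph{tile}. We now cover large products by tiles.

\begin{lemma}\label{lem:poly}
For every $\varepsilon\in(0,1)$ there are constants $\gamma\in(0,1)$ and $c$ with the following property. Consider polynomial products of a common shape $(n_1,n_2,n_3)$ and entry length $\ell$, with $N$ terms in total. Put $s=S/\ell$, and suppose that
\[
w^c\le g\le\min\Bigl\{\sqrt s,\ \frac{n_2}{\sqrt s},\ \Bigl(\frac{\min\{n_1,n_3\}}{\sqrt s}\Bigr)^{\gamma},\ P^\gamma\Bigr\}.
\]
Then the products can be computed in $\Ot\bigl(1+N/(Ps^{3/2}g^{1-\varepsilon})\bigr)$ steps.
\end{lemma}
\begin{proof}
Let $h=\lceil4/\varepsilon\rceil$ and $\gamma=1/(2L+2h)$. Choose the largest $t$ with $K\le g^2$, so that $K=\Theta(g^2)$. If $c$ is large enough, $t$ satisfies the condition of \cref{lem:sets}.

Let $b=\lfloor\sqrt{s/K}\rfloor\ge1$, and treat each $b\times b$ block as a single entry. This gives polynomial products of the same degree with entry length $b^2\ell$, and $Kb^2\ell\le S$. Cut them into pieces of shape $(N_1,K,N_3)$, padding with zero polynomials. We have
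\[
bK\le\sqrt s\,g\le n_2,\qquad bN_1,\,bN_3\le\sqrt s\,g^{2L}\le\min\{n_1,n_3\}.
\]
So padding increases the number of terms by a factor of at most $8$, and the pieces form at most $1+8N/(b^3MK^L)$ tiles.

Since $G\le g^{1/\gamma}\le P$, we can run $\lfloor P/G\rfloor\ge P/(2G)$ tiles at a time. By \cref{lem:tile}, the number of steps is $\Ot(1+N/(Pb^3u^2))$. Finally,
\[
b^3u^2=\Omega\bigl(s^{3/2}K^{1/2-2/h}\bigr)=\Omega\bigl(s^{3/2}g^{1-\varepsilon}\bigr).
\]
This proves the lemma.\qed
\end{proof}

\paragraph{Putting the parts together:}
Consider a generalized product with $n_1,n_2,n_3\ge\sqrt S$, and let
\begin{equation}\label{eq:gain}
g=\min\Bigl\{\sqrt S,\ \frac{n_2}{\sqrt S},\ \Bigl(\frac{\min\{n_1,n_3\}}{\sqrt S}\Bigr)^{\gamma}\Bigr\}.
\end{equation}
Since $PS\ge n_1n_3$, we have $g\le P^\gamma$. For each output $(i,j)$ we run the procedure of \cref{lem:count} on the items $x_k=f_{ijk}(a_{ik},b_{kj})$. We divide the outputs into $w^{O(1)}$ batches, so that the states of one batch fit in the total memory. The procedures of a batch make their queries simultaneously.

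Suppose that the state $\lambda_{ij}$ names the predicate $\varphi$. The truth value of $\varphi(k,f_{ijk}(a,b))$ is a function of the $2w$ bits of $a$ and $b$. Let $F_{ijk}(a,b;\lambda_{ij})$ be its multilinear extension over $\F_p$, where $p>n_2$. For outputs outside the batch, use an empty label and the zero polynomial. All current queries are then answered by one polynomial product of degree $2w$ and entry length $\ell=w^{O(1)}$. Input words are expanded into bits only when a tile reads them.

If $g/\sqrt\ell\ge w^c$, we apply \cref{lem:poly} with $g/\sqrt\ell$ in place of $g$. Otherwise $g=w^{O(1)}$, and we use the classical block algorithm, which takes $O(1+n_1n_2n_3/(PS^{3/2}))$ steps. There are at most $2^w$ outputs, so a union bound controls the failure probability. This gives our main theorem.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is a $\gamma\in(0,1)$ such that the following holds. Every generalized product of shape $(n_1,n_2,n_3)$ with $n_1,n_2,n_3\ge\sqrt S$ can be computed by a randomized MPC algorithm in
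\[
\Ot\Bigl(1+\frac{n_1n_2n_3}{P\,S^{3/2}\,g^{1-\varepsilon}}\Bigr)
\]
rounds, where $g$ is given by \eqref{eq:gain}. This includes matrix multiplication over every semiring whose elements fit in a word.
\end{theorem}

\subsection{$(n,n,n)$, $(n,d,n)$ and $(d,n,d)$ Matrix Multiplication}
\subsubsection{Small memory:}
If $n_1=n_3=n$, $n_2\ge S$ and $S\le n^\gamma$, then $g=\sqrt S$. We substitute $P=\Theta(n^2/S)$ in \cref{thm:main}. A sequential machine with $\Theta(S)$ words of fast memory can also simulate each step, by running the processors one after another with $O(PS)$ word transfers. We obtain the following bounds.

\begin{corollary}\label{cor:small}
The following randomized bounds hold for generalized products, with linear total memory.
\begin{enumerate}[(i)]
\item If $S\le n^\gamma$, the shape $(n,n,n)$ takes $\Ot(n/S^{1-\varepsilon})$ rounds. On a sequential machine with fast memory $\Theta(S)$, it takes $\Ot(n^3/S^{1-\varepsilon})$ word transfers.
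\item If $S=d\le n^\gamma$, the shape $(n,d,n)$ takes $\Ot(d^\varepsilon)$ rounds.
\end{enumerate}
\end{corollary}

\subsubsection{The settings of Joshi et al.:}
Let $d\le n$, and let $T=n_1n_2n_3/(PS^{3/2})$ be the classical bound. For $(n,d,n)$ with $P=S=n$, we have $T=d/\sqrt n$ and $g=\min\{T,n^{\gamma/2}\}$. For $(d,n,d)$ with $(P,S)=(n,d)$ or $(d,n)$, we have $T=\sqrt d$ or $T=d/\sqrt n$ respectively, and $g=T^\gamma$. Thus $g\ge T^\gamma$ in all three settings when $T\ge1$. The first assertion below follows by taking $\varepsilon=1/2$.

\begin{corollary}\label{cor:large}
There is an absolute constant $\delta>0$ such that, in each of these three settings with $T\ge1$, a randomized algorithm computes generalized products in $\Ot(T^{1-\delta})$ rounds. In the $(n,d,n)$ setting, $\Ot(T^\varepsilon)$ rounds suffice if $\sqrt n\le d\le n^{(1+\gamma)/2}$.
\end{corollary}

\subsection{Tight Bound for Algebraic Algorithms}
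For a known array $\eta\in\F_p^{n\times n\times n}$, the \emph{weighted product} is
\[
c_{ij}=\sum_k\eta_{ijk}\,a_{ik}b_{kj}.
\]
We call an MPC algorithm \emph{algebraic} if its cells hold field elements, its communication pattern is fixed, every local computation is a polynomial map, and its outputs equal the $c_{ij}$ as formal polynomials. The local maps may have any degree, and the whole algorithm may depend on $\eta$.

The algorithm of \cref{lem:poly}, with $D=2$, $\ell=1$ and no labels, is algebraic, because the cells that it accesses do not depend on the data. So is the classical algorithm. Hence, for a prime $p>n$ with $O(w)$ bits, the bound of \cref{cor:small}(i) is attained for weighted products by an algebraic algorithm. We now show that its exponent cannot be improved in this class.

\begin{theorem}\label{thm:lower}
Let $p>n$ be prime and $S\ge5$. For all but a $p^{-n^3/4}$ fraction of the arrays $\eta$, every algebraic algorithm for the weighted product on $P$ processors, each holding at most $S$ field elements, needs at least $n^3/(4PS^2)-1$ rounds. For linear total memory and $S=o(n)$, this is $\Omega(n/S)$.
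\end{theorem}
\begin{proof}
Let $T=\lfloor n^3/(4S^2)\rfloor$. An algorithm that violates the bound performs at most $T$ local computations. View it as a circuit of exactly $T$ gates, each a polynomial map $\F_p^S\to\F_p^S$. Since the input is stored initially, $2n^2\le TS$.

Each of the $TS$ gate inputs and the $n^2$ final outputs is connected to a gate output, an input variable or zero. There are at most $2TS+1\le p^3$ choices for each. The number of wirings is therefore at most $p^{3(TS+n^2)}\le p^{TS^2}$.

The sum of all outputs is $\Phi=\sum\eta_{ijk}a_{ik}b_{kj}$. Its monomials are distinct, so it determines $\eta$. Shift the gates by constants so that every wire carries a polynomial with zero constant term. The linear parts of all wires are then determined by the wiring and the linear parts of the gates. The latter have $S^2$ coefficients per gate.

The quadratic part of the output of a gate is a sum of two contributions. One is the linear part of the gate applied to the quadratic parts of its inputs. The other is the quadratic part of the gate applied to the linear parts of its inputs. Expanding the first contribution repeatedly gives
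\[
\Phi=\sum_{\text{gates }v}H_v(\text{linear parts of the inputs of }v),
\]
where each $H_v$ is a single quadratic form in $S$ variables. It has at most $S^2$ coefficients.

Thus $\eta$ is determined by the wiring and $2TS^2$ field elements. At most $p^{3TS^2}\le p^{3n^3/4}$ arrays arise in this way.\qed
\end{proof}

\section{Sparse Matrix Multiplication}
We now consider the $d$-sparse case, with $S\le d$ and $P=\Theta(nd/S)$. Here a term is a triple $(i,k,j)$ such that $a_{ik}$ and $b_{kj}$ lie in the supports and $c_{ij}$ is requested.

\paragraph{A trivial algorithm:} There are at most $nd^2$ terms, and any $nd$ of them can be computed in one step. This gives $O(d)$ steps.

\medskip
As in \cite{GHKSS22,JDCG25}, we compute some terms by brute force and organize the others into clusters. Our clusters are sets of entries inside $d\times d$ rectangles, as in \cite{GSV26}. We turn each cluster into a dense polynomial product with long entries.

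Fix an integer $1\le\Delta\le d$. Call an entry of $B$ \emph{busy} if it occurs in at least $\Delta$ terms. The other entries occur in at most $nd\Delta$ terms altogether, and we compute these directly in $O(\Delta)$ steps. For the remaining terms we run \cref{lem:count} at every requested position, in batches as before.

\begin{lemma}\label{lem:sparse}
One counting query per requested position, on the terms with busy entries, can be answered by $\Ot(n/\Delta)$ polynomial products of shape $(d,\Delta,\Delta)$, degree $2w$ and entry length $\Ot(d/\Delta)$.
\end{lemma}
\begin{proof}
The terms of a busy entry involve at least $\Delta$ different rows $i$. By random sampling, there is a set of $O((n/\Delta)\log n)$ rows that contains such a row for every busy entry. Assign each busy entry to one such row $v$ of the set. The entries assigned to $v$ lie in $K_v\times J_v$, where $K_v$ is the support of row $v$ of $A$ and $J_v$ is the set of requested columns in row $v$. Both sets have size at most $d$. Divide these entries into as few clusters of size at most $d\Delta$ as possible. As $B$ has at most $nd$ entries, there are $\Ot(n/\Delta)$ clusters in total.

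Fix a cluster $E\subseteq K_v\times J_v$. Colour $K_v$ and $J_v$ with $\Delta$ colours each, and colour all $n$ rows with $d$ colours, independently and uniformly. By Chernoff bounds, the following hold simultaneously with positive probability.
\begin{enumerate}[(i)]
\item Every colour class of $K_v$ or $J_v$ has $\Ot(d/\Delta)$ elements.
\item Every column of $A$, and every column of the requested part of $C$, has $O(\log n)$ entries in each row class.
\item Every pair of a class of $K_v$ and a class of $J_v$ contains $\Ot(d/\Delta)$ entries of $E$.
\end{enumerate}
To see (iii), first colour $K_v$. A class receives at most $d$ entries of $E$ in expectation, and each index contributes at most $d$. So every class receives $\Ot(d)$ entries. Now colour $J_v$. A pair of classes receives $\Ot(d/\Delta)$ entries in expectation, and by (i) each index of $J_v$ contributes $\Ot(d/\Delta)$. A second Chernoff bound gives (iii).

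Fix such a colouring. It divides the relevant parts of $A$, of $E$ and of the requested positions into blocks with $\Ot(d/\Delta)$ entries each. We take these blocks as the entries of a product of shape $(d,\Delta,\Delta)$. For a triple of colours and a requested position, we use the sum of the multilinear polynomials of that position's terms that have these colours and whose $B$-entry lies in $E$. Its degree is at most $2w$. Every term with a busy entry occurs in exactly one cluster, so the counts add up correctly.\qed
\end{proof}

\paragraph{Choice of the threshold:}
The products of \cref{lem:sparse} have $N=\Ot(nd\Delta)$ terms in total. Up to factors $w^{O(1)}$, which we suppress in the rest of this paragraph, $s=S\Delta/d$. By \cref{lem:poly}, the whole algorithm takes
\[
\Ot\Bigl(\Delta+\frac{\Delta S}{s^{3/2}g^{1-\varepsilon}}\Bigr)
\]
steps. For $S\le d^{\gamma/2}$, take $\Delta=\lceil d/\sqrt S\rceil$. Then $s=\sqrt S$ and $\Delta/\sqrt s\ge\sqrt d$, so $g=\sqrt s$ is admissible. The bound becomes $\Ot(\Delta S^{\varepsilon/4})$. For $S=d$, take $\varepsilon=1/2$. Then $s=\Delta$, and $g=\Delta^{\gamma/2}$ is admissible. The bound becomes $\Ot(\Delta+d/\Delta^{1/2+\gamma/4})$, and we choose $\Delta=\lceil d^{1/(3/2+\gamma/4)}\rceil$. In both cases, if the condition $g\ge w^c$ fails, then $S=w^{O(1)}$ and the trivial algorithm already meets the bound. We have proved the following theorem.

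\begin{theorem}\label{thm:sparse}
Consider $d$-sparse multiplication over a semiring whose elements fit in a word, with the supports and the requested positions known in advance. The following bounds hold for randomized MPC algorithms with linear total memory.
\begin{enumerate}[(i)]
\item For every $\varepsilon>0$ there is a $\gamma>0$ such that $\Ot(d/S^{1/2-\varepsilon})$ rounds suffice whenever $S\le d^{\gamma/2}$.
\item There is an absolute constant $\delta>0$ such that $\Ot(d^{2/3-\delta})$ rounds suffice with $n$ processors of memory $\Theta(d)$.
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}
\bibitem{AV26} Alman, J., Vassilevska Williams, V.: Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026)
\bibitem{BGKL03} Babai, L., G\'al, A., Kimmel, P.G., Lokam, S.V.: Communication complexity of simultaneous messages. SIAM J. Comput. 33(1) (2003)
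\bibitem{BGW88} Ben-Or, M., Goldwasser, S., Wigderson, A.: Completeness theorems for non-cryptographic fault-tolerant distributed computation. In: STOC (1988)
\bibitem{BG26} Bringmann, K., Gorbachev, E.: Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations. arXiv:2612.27091 (2026)
\bibitem{CKSU05} Cohn, H., Kleinberg, R., Szegedy, B., Umans, C.: Group-theoretic algorithms for matrix multiplication. In: FOCS (2005)
\bibitem{CDI05} Cramer, R., Damg{\aa}rd, I., Ishai, Y.: Share conversion, pseudorandom secret-sharing and applications to secure computation. In: TCC (2005)
\bibitem{ES06} Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones. Oper. Res. Lett. 34(5) (2006)
\bibitem{GSZ11} Goodrich, M.T., Sitchinava, N., Zhang, Q.: Sorting, searching, and simulation in the MapReduce framework. In: ISAAC (2011)
\bibitem{GHKSS22} Gupta, C., Hirvonen, J., Korhonen, J.H., Studen\'y, J., Suomela, J.: Sparse matrix multiplication in the low-bandwidth model. In: SPAA (2022)
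\bibitem{GKSSV25} Gupta, C., Korhonen, J.H., Studen\'y, J., Suomela, J., Vahidi, H.: Low-bandwidth matrix multiplication: Faster algorithms and more general forms of sparsity. In: SIROCCO (2025)
\bibitem{GSV26} Gupta, C., Suomela, J., Vahidi, H.: Sparse matrix multiplication exponent 1.5 in the low-bandwidth model. arXiv:2611.15201 (2026)
\bibitem{HK81} Hong, J.-W., Kung, H.T.: I/O complexity: The red-blue pebble game. In: STOC (1981)
\bibitem{ITT04} Irony, D., Toledo, S., Tiskin, A.: Communication lower bounds for distributed-memory matrix multiplication. J. Parallel Distrib. Comput. 64(9) (2004)
\bibitem{JDCG25} Joshi, L., Deshmukh, A., Chhabra, A., Gupta, C.: Matrix multiplication in the MPC model. arXiv:2505.19137 (2025)
\bibitem{KLMZ17} Kane, D.M., Lovett, S., Moran, S., Zhang, J.: Active classification with comparison queries. In: FOCS (2017)
\bibitem{KSV10} Karloff, H., Suri, S., Vassilvitskii, S.: A model of computation for MapReduce. In: SODA (2010)
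\bibitem{MT99} McColl, W.F., Tiskin, A.: Memory-efficient matrix multiplication in the BSP model. Algorithmica 24 (1999)
\bibitem{Pan78} Pan, V.Y.: Strassen's algorithm is not optimal. In: FOCS (1978)
\bibitem{Sch81} Sch\"onhage, A.: Partial and total matrix multiplication. SIAM J. Comput. 10(3) (1981)
\end{thebibliography}
\end{document}
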